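# Robust Procrustes without Reflections: The Fourth-Root Barrier for Convex Relaxation and Branch-and-Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** The *Robust Procrustes* problem asks for an orthogonal matrix that minimizes the sum of distances between corresponding points in $\mathbb R^d$. Amir, Kovalsky and Dym showed that a convex relaxation determines the optimum within a factor $\sqrt2$ in every dimension, and suggested using it in branch-and-bound. We determine how much of this survives when the matrix must be a rotation. We construct $2d$ pairs of unit vectors on which every branch-and-bound scheme with $M$ cells and termwise convex bounds underestimates the optimum by a factor of at least $d^{1/4}/(\log dM)^{O(1)}$. The cells and bounds are otherwise arbitrary, and no complexity assumption is used. The exponent is sharp: we give a polynomial-time $4d^{1/4}$-approximation, whose accuracy is certified up to a constant by polynomially many cells. Without branching, the best factor is $\Theta(\sqrt d)$.

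## 1 Introduction

Given corresponding points $p_i,q_i\in\mathbb R^d$, $i=1,\dots,n$, the Robust Procrustes problem is to minimize the sum of their distances over orthogonal transformations. A physical motion cannot turn an object into its mirror image, so one often needs the version without reflections,
$$
E^*=\min_{R\in SO(d)}E(R),\qquad E(R)=\sum_{i=1}^n\|Rp_i-q_i\|. \tag{1}
$$
Throughout, $d\ge2$ and $\|\cdot\|$ is the Euclidean norm.

For the full group $O(d)$, Amir, Kovalsky and Dym [1] introduced the symmetrized relaxation
$$
E_2(A)=\sum_{i=1}^n\alpha_i(A),\qquad \alpha_i(A)^2=\tfrac12\left(\|Ap_i-q_i\|^2+\|A^Tq_i-p_i\|^2\right).
$$
Their algorithm $\mathrm{SRP}_2$ minimizes $E_2$ and projects the minimizer to a matrix $R_0\in O(d)$. They proved that
$$
E(R_0)\le\sqrt2\min_{A\in\mathbb R^{d\times d}}E_2(A). \tag{2}
$$
They compared this with the factor $(1+\sqrt2)^d$ of Jubran et al. [2], and suggested their lower bound for use in branch-and-bound. However, the guarantee of [2] is for rotations, whereas $R_0$ may reverse orientation. Can a better relaxation, helped by branching, give a dimension-free guarantee for (1)?

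We show that it cannot, and we find the exact exponent of the loss. We allow any cover of $SO(d)$ by cells, and on each cell any convex underestimator of each summand of $E$. With polynomially many cells, the best worst-case ratio between $E^*$ and the resulting bound is $d^{1/4}$, up to logarithmic factors. A ratio of $d^{1/4-\varepsilon}$ requires $\exp(d^{\Omega(\varepsilon)})$ cells.

The closest earlier results are the following. The optimality theorem of [1] gives a barrier of $\sqrt2$ for a single relax-and-project step. Orozco Bohorquez, Khoo and Ying [3] study recovery by (1) and its convex relaxations under random outliers. Problem (1) contains the problem of minimizing the $\ell_1/\ell_2$ ratio over a subspace of $\mathbb R^n$ (Section 2.1). Bhattiprolu [4] showed that the latter has no polynomial-time $2^{\log^{1-\varepsilon}n}$-approximation unless NP has randomized quasi-polynomial algorithms. That result covers all algorithms, but it is conditional and subpolynomial. Ours covers a class of methods, and is unconditional and tight in the exponent. Lower bounds for general branch-and-bound trees [5, 6] concern integer programs with linear disjunctions.

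Our contributions are:

1. An example on which no branch-and-bound scheme with termwise convex bounds and $\exp(d^{o(1)})$ cells certifies a factor $d^{1/4-\varepsilon}$. This is the main result.
2. A matching polynomial-time $O(d^{1/4})$-approximation, with a certificate of $O(n\log d)$ cells.
3. A proof that $\mathrm{SRP}_2$, constrained to $\operatorname{conv}SO(d)$, is a $\sqrt d$-approximation, and that this order is optimal for termwise bounds without branching.

## 2 Method

The direct adaptation of [1] minimizes $E_2$ over $\operatorname{conv}SO(d)$. Write the minimizer as
$$
A^*=U\operatorname{diag}(a)V^T,\qquad U,V\in SO(d),\quad a_1\ge\dots\ge a_{d-1}\ge|a_d|, \tag{3}
$$
and return $UV^T$. A better guarantee comes from solving over $O(d)$ first and then correcting the orientation.

### 2.1 Correcting the orientation

Let $R\in SO(d)$, and let $R_0\in O(d)$ have determinant $-1$. The positive semidefinite matrix
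$$
S(R)=(R-R_0)^T(R-R_0)=2I-R^TR_0-R_0^TR
$$
is an affine function of $R$, through the second expression. Since $R_0^TR$ has an eigenvalue $-1$, there is a unit vector $w$ with $S(R)w=4w$. Hence
$$
\operatorname{tr}S(R)\ge4,\qquad \|(R-R_0)p\|\ge2|\langle w,p\rangle|\quad\text{for all }p, \tag{4}
$$
with equality when $R=R_0(I-2ww^T)$. Put $\nu(u)=\sum_i|\langle p_i,u\rangle|$. If $q_i=R_0p_i$ for all $i$, then (4) gives
$$
E^*=2\min_{\|u\|=1}\nu(u). \tag{5}
$$
When the $p_i$ are the rows of a matrix with orthonormal columns, this is the problem of [4].

**Algorithm 1.**

1. Compute $R_0$ by $\mathrm{SRP}_2$. If $\det R_0=1$, return it.
2. Find $X$ attaining $\theta=\min\{\sum_i\|Xp_i\|:\operatorname{tr}X=1\}$, and dual vectors $b_i$ with $\|b_i\|\le1$ and $\sum_i b_ip_i^T=\theta I$.
3. For each $b_j\ne0$, find a minimizer $u_j$ of $\nu(u)$ subject to $\langle b_j,u\rangle=1$.
4. Normalize the $u_j$ and the nonzero rows of $X$. Let $u$ be the one with smallest $\nu$, and return $\hat R=R_0(I-2uu^T)$.

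The vectors $b_i$ exist by first-order optimality of $X$. All the optimization problems are second-order cone programs of polynomial size. As in [1], we suppress solver precision.

Step 2 is essentially the robust PCA estimator of Zhang and Lerman [7]. Step 3 is the linear program used for finding sparse vectors in [8, 9]. For random subspaces, the resulting exponent is consistent with the sparsity threshold of [9]; see also [10] on certifying their distortion. Using the dual vectors of Step 2 as the directions of Step 3 gives a guarantee for arbitrary data.

### 2.2 Certificates

**Definition.** A *certificate of size $M$ and value $L$* consists of Borel sets $K_1,\dots,K_M$ covering $SO(d)$, called *cells*, and for each cell $K$, convex functions $G_1,\dots,G_n:\operatorname{conv}K\to\mathbb R$ such that
$$
G_i(R)\le\|Rp_i-q_i\|\quad(R\in K),\qquad \sum_iG_i(A)\ge L\quad(A\in\operatorname{conv}K).
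$$

A certificate proves that $E^*\ge L$. The cells and functions may depend on all the data and need not be efficiently computable.

Every symmetrized relaxation of [1] is a certificate of size one, also after adding valid convex constraints. The leaves of a branch-and-bound tree form a certificate whenever each node bounds the summands by convex functions and minimizes their sum over a convex superset of its cell. Some restriction such as bounding the summands separately is necessary, since the convex envelope of the whole sum has minimum $E^*$.

## 3 Theoretical results

### 3.1 Approximation guarantees

**Theorem 1.** *The rotation obtained from (3) satisfies*
$$E(UV^T)\le\sqrt d\,E_2(A^*)\le\sqrt d\,E^*.$$

**Theorem 2.** *Algorithm 1 returns $\hat R\in SO(d)$ with $E(\hat R)\le4d^{1/4}E^*$. Moreover, there is a certificate of size at most $1+n\lceil\frac14\log_2d\rceil$ whose value $L$ satisfies $E(\hat R)\le7d^{1/4}L$.*

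### 3.2 Optimality of the approximation factors

Kashin's theorem [11] states that for an absolute constant $c_0>0$ and every $d$, some $U\in O(d)$ satisfies
$$\|u\|_1+\|U^Tu\|_1\ge c_0\sqrt d\,\|u\|\qquad\text{for all }u\in\mathbb R^d.$$
Let $J=\operatorname{diag}(-1,1,\dots,1)$. Our example consists of two orthonormal bases and their mirror image:
$$
p_i=e_i,\quad p_{d+i}=Ue_i\quad(i\le d),\qquad q_i=Jp_i\quad(i\le2d). \tag{6}
$$

**Theorem 3.** *There is an absolute constant $C$ such that, for all sufficiently large $d$, every certificate of size $M$ for (6) has value*
$$
L\le\frac{(\log dM)^C}{d^{1/4}}\,E^*.
$$
*If $M=1$, then $L\le CE^*/\sqrt d$.*

Thus, on inputs with $n=2d$, the best certifiable factor is $\Theta(\sqrt d)$ with one cell. It is $d^{1/4-o(1)}$ throughout the range $d^2\le M\le\exp(d^{o(1)})$. Like an integrality gap, Theorem 3 limits what these methods can prove about a solution. It is not a lower bound against all polynomial-time algorithms.

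The proof samples a reflection whose normal is Gaussian, except for rare large coordinates in each basis. Some cell has probability at least $1/M$, and tangents to its convex functions are quadratics lying below $|x_i|$. The smallest and largest coordinates force such quadratics to have small mean. The difficulty is that a cell can be very thin, so the quadratics can have huge coefficients. A regularity lemma removes these by fixing a few linear and quadratic statistics.

**Translations.** Recentering at the pair with smallest optimal residual at most doubles the optimum [2]. Trying all $n$ pairs therefore gives an $8d^{1/4}$-approximation over proper rigid motions.

Theorem 3 extends as well. Add the pairs $(-p_i,-q_i)$ to (6). Zero translation is then optimal, with energy $2E^*$. Restricting a certificate to zero translation and averaging the functions of opposite pairs gives a certificate for (6) of half the value.

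Proofs are in Appendix A.

## A Proofs

### A.1 Approximation guarantees

**Proof of Theorem 1.** We adapt the directional derivative argument of [1]. By Horn's theorem (see [12]), $\operatorname{diag}(x)\in\operatorname{conv}SO(d)$ exactly when $|x_k|\le1$ for all $k$ and $\langle\sigma,x\rangle\le d-2$ for all sign vectors $\sigma$ with an odd number of minus signs.

If $a_d<0$, the vector $\sigma=(1,\dots,1,-1)$ gives $d|a_d|\le d-2$. So in all cases $1+a_k\ge2/d$. If $\sigma$ has at least three minus signs, then $\langle\sigma,a\rangle\le d-3$. Thus every constraint that is tight at $a$ is tight at $\mathbf 1$, and $a-\mathbf1$ is a feasible direction at $a$.

Fix $i$ and put $u=V^Tp_i$, $v=U^Tq_i$, $r_i=\|u-v\|$. Then
$$
\alpha_i(U\operatorname{diag}(x)V^T)^2=\tfrac14\sum_k\left[(1+x_k)^2(u_k-v_k)^2+(1-x_k)^2(u_k+v_k)^2\right].
$$
If $\alpha_i$ vanishes at $a$, then $r_i=0$ and $\alpha_i$ stays zero in the direction $a-\mathbf1$. Otherwise its derivative in that direction is
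$$
\alpha_i-\frac1{2\alpha_i}\sum_k(1+a_k)(u_k-v_k)^2\le\alpha_i-\frac{r_i^2}{d\,\alpha_i}.
$$
Optimality gives $\sum_{\alpha_i>0}r_i^2/\alpha_i\le d\sum_i\alpha_i$. By Cauchy–Schwarz, $E(UV^T)=\sum_ir_i\le\sqrt d\sum_i\alpha_i$. ∎

**Proof of Theorem 2.** If $\det R_0=1$, both claims follow from (2). Otherwise put $r_i=\|R_0p_i-q_i\|$ and $E_0=\sum_ir_i$, and let $\rho=\nu(u)$ for the vector chosen in Step 4. Then $E(\hat R)\le E_0+2\rho$.

The rows $x_k$ of $X$ satisfy
$$
\rho\|X\|_F^2\le\sum_k\|x_k\|\,\nu(x_k)\le\|X\|_F\sum_i\|Xp_i\|,
$$
and $\|X\|_F\ge d^{-1/2}$. Also $\|u_j\|\ge1$, so $\nu(u_j)\ge\rho$. Therefore
$$
\theta\ge\rho/\sqrt d,\qquad \nu(x)\ge\rho|\langle b_j,x\rangle|\quad\text{for all }x,j. \tag{7}
$$
For a unit vector $w$ we get $\rho\theta=\rho\sum_i\langle b_i,w\rangle\langle p_i,w\rangle\le\nu(w)^2$, so $\nu(w)\ge\rho d^{-1/4}$. By (4), $2\rho d^{-1/4}\le E^*+E_0$. Since $E_0\le\sqrt2E^*$,
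$$
E(\hat R)\le\left(\sqrt2+(1+\sqrt2)d^{1/4}\right)E^*\le4d^{1/4}E^*.
$$

For the certificate, let $\beta_j(R)=\|(R-R_0)b_j\|\le2$. Note that $\beta_j^2=b_j^TSb_j$ and $|p_i^TSb_j|\le\beta_j\|(R-R_0)p_i\|$. We use two kinds of cells.

- On the cell where $\beta_j\le2d^{-1/4}$ for all $j$, set $\phi_i=\frac12d^{1/4}p_i^TSb_i$. By (4) and (7), $\sum_i\phi_i=\frac12d^{1/4}\theta\operatorname{tr}S\ge\rho d^{-1/4}$.
- For each $j$ and each $t=2^ld^{-1/4}$ with $1\le l\le\lceil\frac14\log_2d\rceil$, take the cell $t\le\beta_j\le2t$ and set $\phi_i=|p_i^TSb_j|/(2t)$. By (7), $\sum_i\phi_i\ge\rho\,b_j^TSb_j/(2t)\ge\rho d^{-1/4}$.

In both cases $\phi_i$ is convex and is at most $\|(R-R_0)p_i\|$ on the cell. The bounds on the sums persist on the convex hulls, since $\operatorname{tr}S\ge4$ and $b_j^TSb_j\ge t^2$ are affine constraints. By (2), the functions $G_i=\max\{\phi_i-r_i,\alpha_i\}$ form a certificate of value
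$$L=\max\{\rho d^{-1/4}-E_0,\ E_0/\sqrt2\}.$$
Finally, $E_0+2\rho\le\left(\sqrt2+2(1+\sqrt2)d^{1/4}\right)L\le7d^{1/4}L$. ∎

### A.2 Optimality of the approximation factors

From now on $d$ is sufficiently large and $\lambda=d^{-1/4}$. The letter $C$ denotes absolute constants that may change from line to line.

Let $g$ be a standard Gaussian vector in $\mathbb R^d$. Let $z$ be an independent vector with i.i.d. coordinates, having density $\lambda^2|t|^{-3}$ on $1\le|t|\le4/\lambda$ and their remaining mass at zero. Then $\mathbb Ez_1^2=2\lambda^2\log(4/\lambda)$ and $\mathbb Ez_1^4\le16$. The vector
$$s=g+z$$
has symmetric i.i.d. coordinates with $\kappa:=\mathbb Es_1^2\in[1,2]$ and $\mathbb Es_1^4\le C$.

Theorem 3 rests on the following proposition, proven below.

**Proposition 4.** *Let $h\ge\log d$, and let $f_1,\dots,f_d$ be polynomials of degree at most two. Let $B$ be an event of probability at least $e^{-h}$ on which $\|s\|\le3\sqrt d$ and $f_i(s)\le|s_i|$ for all $i$. Then*
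$$\sum_i\mathbb E[f_i(s)\mid B]\le h^Cd^{3/4}.$$

**Proof of Theorem 3.** By (5), $E^*\ge2c_0\sqrt d$. For $x\neq0$, the rotation $R_x=J(I-2xx^T/\|x\|^2)$ satisfies
$$
\|R_xp_i-q_i\|=2|\langle p_i,x\rangle|/\|x\|. \tag{8}
$$

Suppose first that $M=1$. The matrix $(1-2/d)J$ is the average of $R_x$ over any orthonormal basis. Choosing a basis that contains $p_i$ shows that $G_i\le2/d$ at this matrix. Hence $L\le4$.

For general $M$, assume $L>0$. Let $x=g+z+Uz'$, where $z'$ is an independent copy of $z$. By Markov's inequality and concentration of $\|g\|$, with probability at least $1/2$,
$$
\tfrac12\sqrt d\le\|x\|\le2\sqrt d,\qquad\|z\|,\|z'\|\le d^{1/4}\log d. \tag{9}
$$
So for some cell $K$, the event $B$ that (9) holds and $R_x\in K$ has probability at least $1/(2M)$.

Consider the law of $R_x$ reweighted by $\|x\|^2\mathbf 1_B$. Let $\bar A$ be its mean and $\mathcal A$ the smallest affine space carrying it. Then $\bar A$ lies in the relative interior of $\mathcal A\cap\operatorname{conv}K$, since otherwise a separating hyperplane in $\mathcal A$ would carry the law. Hence each $G_i$ has an affine minorant $\ell_i$ on this set with $\ell_i(\bar A)=G_i(\bar A)$.

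The functions $f_i(x)=\|x\|^2\ell_i(R_x)/(4\sqrt d)$ are quadratic forms. By (8) and (9),
$$
f_i(x)\le|\langle p_i,x\rangle|\ \text{ a.s. on }B,\qquad\sum_{i=1}^{2d}\mathbb E[f_i(x)\mid B]\ge\frac{\sqrt d\,L}{16}. \tag{10}
$$

To bound the first $d$ terms, condition on $y=Uz'$, so that $x=s+y$. On $B$ we have
$$\|s\|\le3\sqrt d,\qquad \|y\|_1\le d^{3/4}\log d,\qquad f_i(s+y)-|y_i|\le|s_i|.$$
Put $h=\log(2Md)$. Proposition 4 applies to every $y$ with $\Pr(B\mid y)\ge e^{-h}$. The other values of $y$ account for at most a $1/d$ fraction of $B$, and $\sum_{i\le d}f_i\le2d$ on $B$. So the first $d$ terms sum to at most $h^Cd^{3/4}$.

The last $d$ terms obey the same bound, by conditioning on $z$ in $U^Tx=U^Tg+z'+U^Tz$. Now (10) gives $L\le h^Cd^{1/4}$, as required. ∎

The proof of Proposition 4 uses four lemmas, which we state now and prove afterwards. The first contains the one-dimensional reason for the exponent $1/4$.

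**Lemma 5 (Reweighting).** *For every $c\in\mathbb R$ there is an even function $w\ge0$ with $\mathbb Ew(s_1)=1$ such that*
$$
D(x)=w(x)|x|+c(1-w(x))(x^2-\kappa),\qquad\Psi(x)=\sqrt d\,(1+x^2)^2+w(x)^2(1+x^2)
$$
*satisfy $\mathbb ED(s_1)\le3\lambda$, $\ \mathbb E\Psi(s_1)\le C\sqrt d$, and $D^2\le C(1+c^2)\Psi$.*

The second handles thin cells. It is in the spirit of the structure theorems for biased polynomials [13, 14], but treats $d$ polynomials simultaneously at a cost polynomial in $t$.

**Lemma 6 (Regularity).** *Let $t\ge\log d$ and $k\in\{1,2\}$. Let $B$ be an event of probability at least $e^{-t}$ on which $\|s\|\le3\sqrt d$. Suppose that at most $d$ polynomials $f_i$ of degree at most $k$ satisfy $\mathbb E[\,|f_i(s)|\mid B]\le1$. Then $B$ can be split into $\exp(Ct^5)$ pieces such that, on each piece, every $f_i$ is within $e^{-t}$ of a polynomial of degree at most $k$ whose degree-$k$ coefficients have Euclidean norm at most $Ct$.*

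The third is a form of the deletion method of Rödl and Ruciński (see [15]).

**Lemma 7 (Deletion).** *Let $X$ be a finite sum of nonnegative integrable functions, each depending on at most three coordinates of $s$, and let $t\ge1$ be an integer. With probability at least $1-e^{-t}$, there is a set $F$ of at most $3t$ coordinates such that the summands avoiding $F$ add up to at most $e\,\mathbb EX$.*

The fourth iterates the martingale bounds of [16, 17]. Attach to each coordinate $j$ at most five square-integrable mean-zero functions of $s_j$, called *factors*. A *monomial* is a product of at most three factors from distinct coordinates. For a formal combination $Z=\sum_mc_mm$ of distinct monomials, put
$$
\mathcal S(Z)=\sum_mc_m^2\prod_{\xi\in m}(\xi^2+\mathbb E\xi^2).
$$

**Lemma 8 (Self-normalization).** *For $t\ge1$, we have $Z^2\le Ct^3\mathcal S(Z)$ with probability at least $1-Cd^2e^{-t}$.*

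**Proof of Proposition 4.** Write $a\lesssim b$ for $a\le h^Cb$, and call an event *large* if its probability is at least $\exp(-h^C)$.

We modify the event $B$, the polynomials, and an index set $\mathcal I$, initially $\{1,\dots,d\}$. The event will only shrink and will stay large, and $f_i\le|s_i|$ will hold on it for $i\in\mathcal I$. We track
$$\Lambda=\sum_{i\in\mathcal I}\mathbb E[f_i\mid B].$$
We use the following operations a bounded number of times. Each lowers $\Lambda$ by $\lesssim\sqrt d$. It therefore suffices to bound the final $\Lambda$, and we may assume $\Lambda\ge6$ throughout.

**(a)** *Drop all indices with $\mathbb E[f_i\mid B]<0$.* This does not lower $\Lambda$. Afterwards $\mathbb E[|f_i|\mid B]\le2\,\mathbb E[|s_i|\mid B]$, and so $\sum_{i\in\mathcal I}\mathbb E[|f_i|\mid B]^2\le36d$.

**(b)** *Discard at most a $1/d$ fraction of $B$, split the rest into $N\le\exp(h^C)$ pieces, and keep one large piece.* To choose it, also discard the pieces of probability below $\Pr(B)/(dN)$. Since $\sum f_i\le\|s\|_1\le3d$, some remaining piece has conditional mean at least $\Lambda-6$.

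**(c)** *Drop $\lesssim1$ indices.* Each costs at most $3\sqrt d$.

**(d)** *Replace each $f_i$ by $\tilde f_i-1/d$, where $|\tilde f_i-f_i|\le1/d$ on $B$.* This costs at most $2$.

We apply Lemmas 6–8 with $t$ of the order of a sufficiently high power of $h$, so that the exceptional events can be discarded by (b).

Expand $f_i=\sum_{|\alpha|\le2}a_{i\alpha}\chi_\alpha$, where $\chi_\alpha=s^\alpha$ except that $\chi_{2e_j}=s_j^2-\kappa$. Let $f_i^{(k)}$ be the part with $|\alpha|=k$. Let $w_i,D_i,\Psi_i$ be given by Lemma 5 for $c_i=a_{i,2e_i}$, and define
$$
X_k=\sum_{i\in\mathcal I}\Psi_i(s_i)\Big(1+\sum_{|\alpha|=k}a_{i\alpha}^2\prod_{j\ne i}(1+s_j^2)^{\alpha_j}\Big).
$$
In three stages, $k=2,1,0$, we arrange that
$$
X_k\lesssim d^{3/2}\quad\text{on }B. \tag{11}
$$
Stage $k$ does not change coefficients of degree above $k$, so it preserves the earlier bounds. Each stage has three steps.

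*Step 1: subtract the parts already treated.* For $l>k$, (11) gives
$$\sum_{i\in\mathcal I}\mathcal S(f_i^{(l)})\le CX_l/\sqrt d\lesssim d\quad\text{on }B.$$
By Lemma 8 and (b), we may assume that $\sum_i(f_i^{(l)})^2\lesssim d$ on $B$. Now apply (a). Writing $f_i^{\le k}=\sum_{l\le k}f_i^{(l)}$, the numbers
$$m_i=1+\mathbb E[\,|f_i^{\le k}|\mid B]$$
satisfy $\sum_{i\in\mathcal I} m_i^2\lesssim d$.

*Step 2: bound the coefficients.* For $k\ge1$, apply Lemma 6 to the polynomials $f_i^{\le k}/m_i$, followed by (b) and (d). This gives
$$
\sum_{i\in\mathcal I}\sum_{|\alpha|=k}a_{i\alpha}^2\lesssim d. \tag{12}
$$
For $k=0$, (12) already holds because $|a_{i0}|\le m_i$.

*Step 3: freeze a few coordinates.* By (12), independence and $\mathbb Es_1^4\le C$, the unconditional mean satisfies $\mathbb EX_k\lesssim d^{3/2}$. Apply Lemma 7 to $X_k$. Split $B$ according to the set $F$, and to the values $(s_j)_{j\in F}$ rounded to precision $(dh)^{-C}$. Keep one piece by (b), and remove $F$ from $\mathcal I$ by (c).

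If $k\ge1$, substitute the rounded values into $f_i^{(k)}$. By (12), this is an instance of (d). It removes the degree-$k$ terms that involve $F$ and leaves the others unchanged, including $c_i$ for $i\in\mathcal I$. The new $X_k$ contains only summands avoiding $F$, which proves (11).

*Conclusion.* After the three stages, on $B$ we have
$$
f_i\le w_i(s_i)|s_i|+(1-w_i(s_i))f_i=D_i(s_i)+(1-w_i(s_i))\sum_{\alpha\ne2e_i}a_{i\alpha}\chi_\alpha .
$$
Hence $\sum_{i\in\mathcal I}f_i\le3\lambda d+Z$, where
$$
Z=\sum_{i\in\mathcal I}\Big[D_i(s_i)-\mathbb ED_i+(1-w_i(s_i))\sum_{\alpha\ne2e_i}a_{i\alpha}\chi_\alpha\Big].
$$
This is a combination of distinct monomials in the mean-zero factors
$$
s_j,\qquad s_j^2-\kappa,\qquad1-w_j(s_j),\qquad(1-w_j(s_j))s_j,\qquad D_j(s_j)-\mathbb ED_j.
$$
By Lemma 5, $\xi^2+\mathbb E\xi^2$ is at most $C\Psi_j$ for the third and fourth factors, and at most $C(1+c_j^2)\Psi_j$ for the fifth. Therefore
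$$\mathcal S(Z)\le C(X_0+X_1+X_2)\lesssim d^{3/2}\quad\text{on }B.$$
By Lemma 8, $|Z|\lesssim d^{3/4}$ on all but a $1/d$ fraction of $B$. Since $\lambda d=d^{3/4}$, we conclude that $\Lambda\lesssim d^{3/4}$. ∎

It remains to prove the four lemmas.

**Proof of Lemma 5.** For any $w$ with $\mathbb Ew=1$,
$$
\mathbb ED=\mathbb E[w|s_1|]+c\left(\kappa-\mathbb E[ws_1^2]\right). \tag{13}
$$
Let $w_0=\mathbf1_{[-\lambda,\lambda]}/\Pr(|s_1|\le\lambda)$, so that $w_0\le C/\lambda$. If $c\le\lambda$, take $w=w_0$. The bracket in (13) lies in $[0,2]$, so $\mathbb ED\le3\lambda$. Also $\mathbb E[w^2(1+s_1^2)]\le C/\lambda$.

If $c>\lambda$, put $b=\min\{c,1\}$ and $H=\{x:2/b\le|x|\le4/b\}$. Take
$$w=(1-b^2)w_0+b^2\mathbf1_H/\Pr(s_1\in H).$$
Now $\mathbb E[ws_1^2]\ge4>\kappa$, so replacing $c$ by $b$ can only increase (13). On $H$ we have $|x|-bx^2\le-2/b$. Hence $\mathbb ED\le\lambda+2b-2b=\lambda$.

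The event that $|g_1|\le\frac12$ and $2.5/b\le|z_1|\le3.5/b$ shows that $\Pr(s_1\in H)\ge\lambda^2b^2/C$. Thus
$$
\mathbb E[w^2(1+s_1^2)]\le\frac C\lambda+\frac{17b^2}{\Pr(s_1\in H)}\le C\sqrt d.
$$

In both cases, $|c|x^2\le4(1+|c|)|x|$ on the support of $w$. So $|D|\le C(1+|c|)\big(1+x^2+w\,(1+|x|)\big)$, which gives the last claim. ∎

**Proof of Lemma 6.** We first treat $k=2$. Let $T_i$ be the symmetric matrix of the quadratic part of $f_i$. Fix a nonempty set $\mathcal J$ of $m$ indices; sums below run over $\mathcal J$. Let $u,v$ denote independent standard Gaussian vectors.

*Decoupling.* By Markov's inequality, the set $\{s:\sum|f_i(s)|\le2m\}$ has probability at least $e^{-2t}$. Take independent standard Gaussian vectors $x_0,x_1,y_0,y_1$. By Cauchy–Schwarz twice for fixed $z$, and then Jensen's inequality, all four points $z+(x_a+y_b)/\sqrt2$ lie in this set with probability at least $e^{-8t}$.

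The alternating sum of $f_i$ over these points is $2u^TT_iv$, with $u=(x_0-x_1)/\sqrt2$ and $v=(y_0-y_1)/\sqrt2$. This proves the case $\Pi=I$ of
$$
\Pr\Big(\sum|u^T\Pi T_i\Pi v|\le4m\Big)\ge e^{-8t}\qquad\text{for every orthogonal projection }\Pi. \tag{14}
$$
Anderson's inequality [18] says that shifting a centered Gaussian cannot increase the probability of a symmetric convex set. Applying it to $u$ and then to $v$ gives (14) in general.

For any nonzero $T$ we have $\Pr(|u^TTv|\le\delta^2\|T\|_{\rm op})\le2\delta$. So (14) for singletons gives $\|T_i\|_F\le e^{Ct}$ for all $i$.

*Removing a structured part.* For an integer $r\ge0$, let
$$
\Phi_r=\min\sum\sigma_i,\qquad\sigma_i=\sqrt{1+\|T_i'\|_F^2},\qquad T_i'=\Pi T_i\Pi-N_i.
$$
The minimum is over orthogonal projections $\Pi$ of corank at most $r$, and symmetric matrices $N_i$ that span a space of dimension at most $r$. It is attained, and we may assume $N_i=\Pi N_i\Pi$.

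Let $\eta=c_1/t^2$ for a small absolute constant $c_1>0$. Since $m\le\Phi_r\le me^{Ct}$, some $r\le Ct^3$ satisfies $\Phi_{r+1}\ge(1-\eta)\Phi_r$. Fix this $r$ and a minimizer, and write $\Phi=\Phi_r$. We claim that
$$\Phi\le Ctm. \tag{15}$$

Assume $\Phi\ge2m$, and put $\hat T_i=T_i'/\sqrt{\sigma_i}$. For every symmetric $\beta$ with $\|\beta\|_F=1$ and every unit vector $x$,
$$
\sum\|\hat T_i\|_F^2\ge\Phi/2,\qquad\sum\langle\hat T_i,\beta\rangle^2\le2\eta\Phi,\qquad\sum\|\hat T_ix\|^2\le2\eta\Phi. \tag{16}
$$
The first inequality holds because $\|\hat T_i\|_F^2=\sigma_i-1/\sigma_i$. For the others, note that lowering $\sigma_i^2$ by $\delta$ lowers $\sigma_i$ by at least $\delta/(2\sigma_i)$, and consider two changes.

- Adding $\langle T_i',\beta\rangle\beta$ to $N_i$ lowers $\sigma_i^2$ by $\langle T_i',\beta\rangle^2$.
- For $x$ in the range of $\Pi$, which is the only case needed, compressing all matrices by $\Pi-xx^T$ lowers $\sigma_i^2$ by at least $\|T_i'x\|^2$.

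Both changes are admissible for $\Phi_{r+1}$, so (16) follows.

For any linear map $\mathcal L$ on symmetric matrices, the perturbation $N_i\mapsto N_i+\varepsilon\mathcal LN_i$ is admissible for $\Phi_r$. Hence $\sum\langle T_i',\mathcal LN_i\rangle/\sigma_i=0$. Taking $\mathcal LN=(u^TNv)(uv^T+vu^T)$ gives, for all $u,v$,
$$
Y:=\sum(u^T\hat T_iv)^2=\sum\frac{u^TT_i'v}{\sigma_i}\;u^T\Pi T_i\Pi v. \tag{17}
$$

Write $Y=\|Au\|^2$, where $A=A(v)$ has rows $(\hat T_iv)^T$. By (16), both $\mathbb EAA^T$ and $\mathbb EA^TA$ have norm at most $2\eta\Phi$. Tropp's bound for Gaussian matrix series [19] then gives
$$\Pr(\|A\|_{\rm op}\ge y)\le(m+d)e^{-y^2/(4\eta\Phi)}.$$
Gaussian concentration gives $\|Hu\|\ge\|H\|_F-C\sqrt t\,\|H\|_{\rm op}$ with probability at least $1-e^{-10t}$, for any fixed linear map $H$. We apply it to $v\mapsto A(v)$ and then to $u\mapsto Au$. Thus each of the following fails with probability at most $e^{-10t}$:
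$$
\|A\|_{\rm op}\le C\sqrt{t\eta\Phi},\qquad\|A\|_F\ge\sqrt{\Phi/2}-C\sqrt{t\eta\Phi},
$$
$$
\sqrt Y\ge\|A\|_F-C\sqrt t\,\|A\|_{\rm op},\qquad\max_i|u^TT_i'v|/\sigma_i\le Ct.
$$
The last one uses Gaussian tails in $v$ and then in $u$, with a union bound.

Since $4e^{-10t}<e^{-8t}$, some $u,v$ satisfy all four bounds and the event in (14). For small $c_1$, the first three give $Y\ge\Phi/4$, while (17) gives $Y\le Ct\cdot4m$. This proves (15).

*The partition.* By (15), at least half of the indices in $\mathcal J$ have $\|T_i'\|_F\le Ct$. Start with all indices and repeat the construction on the remaining ones. After $O(\log d)$ rounds, every index has such a decomposition. With the data of its round, and $y=(I-\Pi)s$,
$$
s^TT_is=s^TT_i's+s^TN_is+2y^TT_is-y^TT_iy,\qquad\|T_i\|_F,\|N_i\|_F\le e^{Ct}.
$$
For each round, record the coordinates of $y$ in an orthonormal basis of $\ker\Pi$. Also record $s^T\beta s$ for $\beta$ in an orthonormal basis of the span of the $N_i$. In total these are $O(t^4)$ numbers, bounded by $9d$ on $B$.

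Split $B$ by rounding them to precision $e^{-C't}$, with $C'$ sufficiently large. This gives $\exp(Ct^5)$ pieces. On each piece, the last three terms in the display are together within $e^{-t}$ of an affine function of $s$. This proves the case $k=2$.

*The case $k=1$.* Let $T_i$ and $N_i$ be vectors, omit $\Pi$, and replace $u^TTv$ by $\langle T,u\rangle$. The difference $f_i(z+x_0)-f_i(z+x_1)=\sqrt2\langle T_i,u\rangle$ gives (14), and hence $\|T_i\|\le e^{Ct}$. The first two inequalities of (16) hold as before, and (17) follows with $\mathcal LN=\langle N,u\rangle u$.

The matrix $A$ with rows $\hat T_i$ is now deterministic, with $\|A\|_F^2\ge\Phi/2$ and $\|A\|_{\rm op}^2\le2\eta\Phi$. So (15) follows in the same way. For the partition, record the numbers $\langle\beta,s\rangle$. ∎

**Proof of Lemma 7.** Assume $\mathbb EX>0$. Let $W$ be the sum of the products over all ordered $t$-tuples of summands with pairwise disjoint coordinate sets. By independence, $\mathbb EW\le(\mathbb EX)^t$. If no suitable $F$ exists, then summing over the last entry of the tuple repeatedly gives $W\ge(e\,\mathbb EX)^t$. Markov's inequality finishes the proof. ∎

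**Proof of Lemma 8.** Group the monomials by their factor of largest coordinate:
$$Z=c_\emptyset+W,\qquad W=\sum_j\Delta_j,\qquad \Delta_j=\sum_{\xi\text{ of }s_j}\xi Z_\xi .$$
Here $Z_\xi$ has lower degree and depends only on $s_1,\dots,s_{j-1}$. Put
$$V=\sum_j\left(\Delta_j^2+\mathbb E[\Delta_j^2\mid s_1,\dots,s_{j-1}]\right),\qquad y=\mathbb EV.$$
We may assume $y>0$. The inequality $e^{x-x^2/2}\le1+x+x^2/2$ and successive conditioning give $\mathbb Ee^{\theta W-\theta^2V/2}\le1$ for all real $\theta$. Averaging over $\theta\sim N(0,1/y)$,
$$
\mathbb E\left[\sqrt{\frac y{V+y}}\;\exp\frac{W^2}{2(V+y)}\right]\le1.
$$
Apply Markov's inequality to this variable and to $V$. With probability at least $1-2e^{-t}$, we obtain $W^2\le4t(V+y)$.

Monomials on different coordinate sets are orthogonal, and at most $125$ share a set. So $y=2\,\mathbb EW^2\le250\,\mathcal S(Z)$ pointwise. Moreover,
$$
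V\le5\sum_\xi(\xi^2+\mathbb E\xi^2)Z_\xi^2,\qquad\mathcal S(Z)=c_\emptyset^2+\sum_\xi(\xi^2+\mathbb E\xi^2)\,\mathcal S(Z_\xi).
$$
The claim follows by induction on the degree. The martingale bound is used at most $1+5d+25d^2$ times, which gives the stated probability. ∎

This completes the proofs of Proposition 4 and Theorem 3.
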